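\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rm}{\mathbb{R}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Paraboloids, Lasry--Lions regularization and Ilmanen's lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Throughout, $H$ is a real Hilbert space. For $t>0$ and
$u:H\to[-\infty,+\infty]$, put
$$
T_tu(x)=\inf_y\Big(u(y)+\frac{\|y-x\|^2}{t}\Big),\qquad
\check T_tu(x)=\sup_y\Big(u(y)-\frac{\|y-x\|^2}{t}\Big).
$$
Given $k>0$, we call $u:H\to\Rm$ \emph{$k$-semi-concave} when
$u-\|\cdot\|^2/k$ is concave, and \emph{semi-concave} when this holds for
some $k$. By $C^{1,1}$ we mean Fr\'echet differentiable with a globally
Lipschitz gradient. Two classical results form the background of this note.
Neither will be used.

\begin{thm}[Lasry--Lions \cite{LL}]
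If $u$ is bounded and $0<s<t$, then $\check T_sT_tu$ is $C^{1,1}$. For
uniformly continuous $u$, these functions tend uniformly to $u$ as $t\to0$.
\end{thm}

\begin{thm}[Ilmanen \cite{Il}]\label{Il}
If $v\leq u$ are bounded, and $u$ and $-v$ are semi-concave, then some
$C^{1,1}$ function lies between $v$ and $u$.
\end{thm}

Bernard found one operator that performs both the approximation and the
insertion. We give a short proof of his theorem.

\begin{thm}[Bernard \cite{B}, Theorem 3]\label{main}
Let $R_t=\check T_t\circ T_{2t}\circ\check T_t$, and let $f:H\to\Rm$.
\begin{itemize}
\item Regularization: if $f$ is bounded, then $R_tf$ is $C^{1,1}$ for every
$t>0$.
\item Approximation: if $f$ is uniformly continuous, then $R_tf\to f$
uniformly as $t\to0$.
\item Pinching: if $v\leq f\leq u$, where $u$ and $-v$ are locally bounded
and $k$-semi-concave, then $v\leq R_tf\leq u$ for $0<t\leq k$.
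\end{itemize}
\end{thm}

In the last two items $f$ need not be bounded. Theorem \ref{Il} follows by
taking $f=u$ and $t$ small. Bernard also derives a version on manifolds by a
partition of unity; we do not repeat that derivation.

The idea is to read the three convolutions all at once. Among paraboloids
with quadratic part $\pm\|x\|^2/t$, the function $R_tf$ is \emph{the supremum
of the downward ones which lie below all the upward ones lying above $f$}.
Pinching and approximation can be read off from this description. Regularity
comes from one further observation: the average of two such downward
paraboloids can be raised by a definite amount and still belong to the family.

We quote a single textbook fact, and only for pinching
\cite[Chapter I, Lemma 2.1 and Proposition 5.2]{ET}:
\begin{quote}
(S) If $\varphi:H\to\Rm$ is convex and locally bounded, then for each $x\in H$
there is a continuous affine function $\ell\leq\varphi$ with
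$\ell(x)=\varphi(x)$.
\end{quote}

\subsection*{Notes and Acknowledgements}

The proof in \cite{B} treats the convolutions one at a time. It combines the
semi-group law, the evolution of semi-concavity constants, estimates on moduli
of continuity, Legendre biduality, and the criterion that a continuous
function is $C^{1,1}$ when it is both semi-concave and semi-convex. Fathi and
Zavidovique \cite{FZ} prove Theorem \ref{Il} in finite dimension from the same
criterion and the regularity of convex envelopes \cite{KK}; see \cite{Kr} for
other moduli. None of these tools is needed below, where the parallelogram law
and (S) take their place.

Several ingredients have precedents. The function $\check T_tT_tf$ is the
proximal hull of $f$, that is, the supremum of the downward paraboloids below
$f$ \cite[Example 1.44]{RW}, and compositions of such hulls are the mixed
transforms of Zhang \cite{Zh}. Comparing downward with upward paraboloids is
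familiar from the $C^{1,1}$ extension problem \cite{W,LG}, and \cite{DHLL}
uses paraboloids as barriers for sup-inf convolutions. Johanis \cite{J}
deduces approximation from an insertion theorem. Our definition of
admissibility imitates a Dedekind cut. Lemma \ref{lift} is a geometric form of
strong concavity. The way we use it follows the usual proof of the projection
theorem and Moreau's treatment of proximal points \cite{M}; see \cite{AA} for
the Lasry--Lions method in the setting of convex analysis. Our contribution is
the description of $R_t$ in Lemma \ref{cut}, and the direct route from it to
all three properties.

\section{The operator $R_t$ and paraboloids}

Fix $t>0$ and $f:H\to\Rm$. A \emph{cup} with vertex $z$ and a \emph{cap} with
vertex $y$ are functions of the form
$$
P(x)=d+\|x-z\|^2/t,\qquad Q(x)=c-\|x-y\|^2/t\qquad(c,d\in\Rm).
$$
Equivalently, they are the functions $\ell+\|\cdot\|^2/t$ and
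$\ell-\|\cdot\|^2/t$ with $\ell$ continuous and affine. The parallelogram law
gives
\begin{equation}\label{par}
P(x)-Q(x)=\frac2t\,\Big\|x-\frac{y+z}2\Big\|^2
+\Big[\,d-c+\frac{\|y-z\|^2}{2t}\,\Big],
\end{equation}
so $Q\leq P$ exactly when the bracket is non-negative. Call a cap
\emph{admissible} if it lies below every cup which lies above $f$.

\begin{lem}\label{cut}
The function $R_tf$ is the supremum of the admissible caps. In particular, for
a cap $Q$ and a cup $P$,
\begin{equation}\label{sand}
Q\leq f\leq P\quad\Longrightarrow\quad Q\leq R_tf\leq P.
\end{equation}
\end{lem}

\begin{proof}
The cup $P$ lies above $f$ if and only if $d\geq\check T_tf(z)$. By
\eqref{par}, the cap $Q$ is therefore admissible if and only if
$$
c\leq\inf_z\Big(\check T_tf(z)+\frac{\|y-z\|^2}{2t}\Big)=T_{2t}\check T_tf(y).
$$
The supremum of $c-\|x-y\|^2/t$ over these pairs $(c,y)$ is
$\check T_tT_{2t}\check T_tf(x)$. (Infinite values are allowed, with
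$\sup\emptyset=-\infty$.) If $Q\leq f\leq P$, then $Q$ is admissible and every
admissible cap lies below $P$, which gives \eqref{sand}.
\end{proof}

\begin{lem}\label{lift}
If $Q$ and $Q'$ are admissible caps with vertices $y$ and $y'$, then
$$
Q+Q'+\frac{\|y-y'\|^2}{4t}\leq 2R_tf.
$$
\end{lem}

\begin{proof}
Let $P\geq f$ be a cup with vertex $z$. It lies above $Q$ and $Q'$, so
\eqref{par} and the inequality $2\|p\|^2+2\|q\|^2\geq\|p-q\|^2$ give
$$
(2P-Q-Q')(x)\geq\frac2t\,\Big\|x-\frac{y+z}2\Big\|^2
+\frac2t\,\Big\|x-\frac{y'+z}2\Big\|^2\geq\frac{\|y-y'\|^2}{4t}.
$$
Thus the cap $(Q+Q')/2+\|y-y'\|^2/(8t)$ is admissible, and it lies below
$R_tf$ by Lemma \ref{cut}.
\end{proof}

\section{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Regularization.} The function $w=R_tf$ is finite, since the convolutions
preserve the bounds $\inf f$ and $\sup f$. Fix $x$, and take admissible caps
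$Q_n$ with $Q_n(x)\to w(x)$. By Lemma \ref{lift} at $x$, their vertices form a
Cauchy sequence. Hence the $Q_n$ converge pointwise to a cap $Q$, which is
admissible and satisfies $Q(x)=w(x)$.

Choose such a cap at each point. Let $Q,Q'$ be the caps at $x,x'$, and let
$y,y'$ be their vertices. By Lemma \ref{lift} at $x'$ and at $x$, each of
$$
\alpha=w(x')-Q(x'),\qquad \beta=w(x)-Q'(x)
$$
is at least $\|y'-y\|^2/(4t)$. As $Q'-Q$ is affine with gradient $2(y'-y)/t$,
\begin{equation}\label{sum}
\frac{\|y'-y\|^2}{2t}\leq\alpha+\beta=(Q'-Q)(x')-(Q'-Q)(x)
=\frac2t\,(y'-y)\cdot(x'-x).
\end{equation}
This gives first $\|y'-y\|\leq4\|x'-x\|$, and then
$0\leq w(x')-Q(x')\leq8\|x'-x\|^2/t$. By the second estimate, $w$ is Fr\'echet
differentiable at $x$, with $\nabla w(x)=\nabla Q(x)=2(y-x)/t$. By the first,
this gradient is Lipschitz.

\medskip
\emph{Pinching.} For $t\leq k$, the functions $\|\cdot\|^2/t-u$ and
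$\|\cdot\|^2/t+v$ are convex and locally bounded. Given $x$, (S) provides a cup
$P\geq u$ with $P(x)=u(x)$ and a cap $Q\leq v$ with $Q(x)=v(x)$. Then
$Q\leq f\leq P$, and \eqref{sand} at $x$ reads $v(x)\leq R_tf(x)\leq u(x)$.

\medskip
\emph{Approximation.} Given $\epsilon>0$, choose $\delta>0$ such that $f$
changes by at most $\epsilon$ between points at distance at most $\delta$. A
segment $[x,x']$ can be cut into at most $1+\|x'-x\|^2/\delta^2$ pieces of
length at most $\delta$. For $t\leq\delta^2/\epsilon$ and every $x$, we
therefore have
$$
f(x)-\epsilon-\|\cdot-\,x\|^2/t\;\leq\; f\;\leq\;
f(x)+\epsilon+\|\cdot-\,x\|^2/t,
$$
and \eqref{sand} at $x$ reads $|R_tf(x)-f(x)|\leq\epsilon$.
\end{proof}

We close with a complement, which is not needed for Theorem \ref{main}. It
weakens the boundedness assumption and replaces the constant $6/t$ that
results from \cite{B} by $2/t$.

\begin{lem}
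If $f$ lies between a cap and a cup, then $R_tf$ is $C^{1,1}$ and its gradient
is $2/t$-Lipschitz.
\end{lem}

\begin{proof}
Boundedness served only to make $w=R_tf$ finite, which now follows from
\eqref{sand}. For $0<\theta<1$, repeat the proof of Lemma \ref{lift} with
weights $1-\theta$ and $\theta$, using
$(1-\theta)\|p\|^2+\theta\|q\|^2\geq\theta(1-\theta)\|p-q\|^2$. We get
$$
(1-\theta)Q+\theta Q'+\theta(1-\theta)\frac{\|y-y'\|^2}{2t}\leq w.
$$
With $Q,Q'$ as in \eqref{sum}, evaluate this at $x$, divide by $\theta$ and
let $\theta\to0$. This gives $\beta\geq\|y'-y\|^2/(2t)$, and the same bound
holds for $\alpha$ by symmetry. The equalities in \eqref{sum} now yield
$\|y'-y\|^2\leq2(y'-y)\cdot(x'-x)$, that is,
$\|(y'-x')-(y-x)\|\leq\|x'-x\|$. Since $\nabla w(x)=2(y-x)/t$, the claim
follows.
\end{proof}

\end{document}
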